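# STABILITY AND NOISE-FREE CALIBRATION OF EXACT WASSERSTEIN CRITICS FOR REGULAR LAWS ABOVE DIMENSION FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exact Wasserstein critic solves an unregularized linear program, and under the null it is fitted to noise alone. We show that it is nevertheless stable. Call a law regular of dimension $d$ if it is comparable to volume on a compact connected domain or manifold, or to a finite Gaussian mixture. The dual transport problem between such a law and any $n$ points has curvature at least of order $n^{-1/d}$. If the first population is regular and ties are resolved by taking the largest critic, every $L^2$-Lipschitz functional of the empirical critic fluctuates by $O(n^{1/d-1/2}\sqrt{\log n})$, whatever the second population. Both exponents are sharp for $d\ge3$. Under a regular null with $d\ge5$, it follows that the studentized sum of fresh-pair scores is asymptotically standard normal, with no dictionary, penalty or added noise. For Lipschitz tilts of the uniform law on a torus with $d\ge5$, this test has detection threshold $n^{-1/4-1/d+o(1)}$, and adding noise of fixed size worsens the exponent.

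## 1 INTRODUCTION

A two-sample test must decide from data whether $P=Q$. One approach is to search for a function whose means under the two laws differ. Kantorovich–Rubinstein duality identifies the largest difference available to one-Lipschitz functions:

$$W_1(P,Q)=\sup_{\mathrm{Lip}(f)\le1}(P-Q)f. \tag{1}$$

A maximizer is called a *critic*. The most direct test based on (1) computes an exact critic from the pairs seen so far and records its difference on the next pair. It then divides the sum of these differences by the root of their sum of squares. We ask whether this statistic can be compared with a normal quantile.

Anonymous (2026) isolates the obstacle. The scores are martingale differences under the null, but their conditional variances depend on the fitted critics. Studentization can fail if the accumulated variance stays random. That paper obtains a Gaussian limit by restricting the critic to a finite dictionary, shrinking it with an entropy penalty, and adding random signs. The limiting variance then comes entirely from the added noise. For unrestricted critics, variance stabilization is left as an assumption.

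Gaussian calibration is known for kernel witnesses, through sample splitting (Kübler et al., 2022; Shekhar et al., 2022) or past-only training (Chatterjee and Ramdas, 2026). Hu and Lin (2026) calibrate projected Wasserstein critics on a held-out sample. These arguments either condition on a fixed training set or use an explicit formula for the witness. Betting tests avoid the variance question by using time-uniform thresholds (Shekhar and Ramdas, 2024).

Existing stability theory concerns strictly convex costs. It includes the variance inequalities of Delalande and Mérigot (2023) and Mischler and Trevisan (2024), and the rates for empirical potentials of González-Sanz et al. (2026). Feng and Mordant (2026) and Feng (2026) determine the fluctuations of the quadratic matching cost on the torus, where dimension four is critical. For $W_1$ there is no population stability to build on, since every one-Lipschitz function is optimal when $P=Q$.

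We show that the discreteness of the sample supplies the missing curvature. An elementary argument gives a spectral gap of order $n^{-1/d}$ for the dual problem, uniformly in the positions and masses of the $n$ target points. The argument refines the use of Cheeger's inequality by Kitagawa et al. (2019). A distributional identity of Xu (2026) transfers it to two samples. The critic's standard deviation is then at least of order $n^{-1/d}$, and it fluctuates by at most about $n^{1/d-1/2}$. Above dimension four the fluctuation is the smaller quantity, so the exact critic stabilizes its own variance.

Two consequences concern alternatives. On the torus we find the detection exponent of the noise-free test, and we show that fixed jitter costs a power of $n$. For $d\ge3$ we obtain Gaussian fluctuations of the empirical $W_1$ distance without assuming that the population critic is unique.

Section 2 defines the scores, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendix.

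## 2 EXACT CRITIC SCORES

### 2.1 The largest optimal critic

Let $X_1,X_2,\ldots\sim P$ and $Y_1,Y_2,\ldots\sim Q$ be independent, and write $|x-y|$ for distance. For $n\ge2$, let $D_j$ be the least total length of a matching between $X_2,\ldots,X_n$ and the points $Y_k$ with $k\le n$, $k\ne j$. Define

$$\widehat f_n(x)=\min_{j\le n}\{|x-Y_j|+D_j\}. \tag{2}$$

This is the optimal matching cost after $X_1$ is moved to $x$. It is the marginal-value solution of the assignment dual (Leonard, 1983), and Lemma B.2 confirms that it maximizes (1) for the empirical laws $\widehat P_n,\widehat Q_n$. Additive constants play no role below.

For any other maximizer $f$, duality gives $f(x)-f(X_1)\le\widehat f_n(x)-\widehat f_n(X_1)$. Thus (2) is the largest optimal critic with a given value at $X_1$. It is the construction in Lemma D.2 of Anonymous (2026), with ties broken by lexicographic maximization instead of minimization.

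### 2.2 Fresh-pair evaluation

Fix $i_0$, $\lambda>0$, and deterministic training sizes with $\max(2,\lambda i)\le r_i<i$ for $i\ge i_0$. Periodic and doubling updates both qualify. Put $f_i=\widehat f_{r_i}$ for $i\ge i_0$, and $f_i=0$ earlier. Given independent random signs $R_i,R_i'$ and deterministic $\tau_i,\rho_i\in[0,1]$, set

$$\xi_i=f_i(X_i)-f_i(Y_i)+\tau_iR_i|X_i-Y_i|+\rho_iR_i',\qquad T_n=\frac{S_n}{\sqrt{V_n}}, \tag{3}$$

where $S_n=\sum_{i\le n}\xi_i$, $V_n=\sum_{i\le n}\xi_i^2$ and $0/0=0$. The *noise-free* test takes $\tau_i=\rho_i=0$. Given the past, $\xi_i$ has mean $m_i=(P-Q)f_i$. We denote its conditional variance by $q_i$ and write $A_n^2=\sum_{i\le n}q_i$.

### 2.3 Regular laws

Fix $d\ge2$ and a reference law $\mu$, with support $M$, of one of the following kinds.

- **(a)** Normalized volume on the closure of a bounded connected Lipschitz domain in $\mathbb R^d$, or on a compact connected smooth $d$-dimensional submanifold of a Euclidean space, with or without boundary. Distance is the ambient Euclidean distance.
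- **(b)** A finite mixture of nondegenerate Gaussian laws on $\mathbb R^d$.
- **(c)** The uniform law on the flat torus $\mathbb T^d$, with its intrinsic distance.

Fix $\Lambda\ge2$. A law $P$ is *regular* if $\Lambda^{-1}\mu\le P\le\Lambda\mu$. Its density need not be continuous, and the test requires no knowledge of $\mu$ or $d$.

We write $\|f\|_P=(\operatorname{Var}_Pf)^{1/2}$. Constants $c,C>0$ may depend on $\mu,\Lambda,\lambda,i_0$.

## 3 STABILITY, CALIBRATION AND POWER

### 3.1 Curvature without regularization

The first result is deterministic.

**Theorem 3.1 (Stability).** *Let $P$ be regular with $d\ge2$. Let $\nu,\nu'$ be laws with at most $n$ support points each, and let $f,f'$ be any maximizers of (1) for $(P,\nu)$ and $(P,\nu')$. Then*

$$\|f-f'\|_P^2\le Cn^{1/d}\,W_1(\nu,\nu').$$

The mechanism is easiest to see in a flat domain. A critic of the form (2) divides space into cells, and in cell $j$ its gradient is a unit vector $e_j$. The dual Hessian is a graph Laplacian whose conductances integrate $1/|e_j-e_k|$ over the interfaces. By the divergence theorem, the integral of the reciprocal weight $|e_j-e_k|$ over all interfaces is $O(n^{1/d})$. Cauchy–Schwarz and isoperimetry then force a spectral gap. No control of the shapes of the cells is needed.

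**Theorem 3.2 (Concentration).** *Let $P$ be regular with $d\ge3$, and let $Q$ be any law on the ambient space. Suppose $|\Psi(f)-\Psi(g)|\le\|f-g\|_P$ for all $f,g$. For $q\ge2$ and $n\ge2$,*

$$\big\|\Psi(\widehat f_n)-\mathbb E\Psi(\widehat f_n)\big\|_{L^q}\le C_q\,n^{1/d-1/2}\sqrt{\log n}.$$

Neither exponent can be improved.

**Proposition 3.3.** *Let $P$ be regular with $d\ge3$. For all large $n$, some $\nu\ne\nu'$ in Theorem 3.1 satisfy $\|f-f'\|_P^2\ge c_Pn^{1/d}W_1(\nu,\nu')$. Also, for some $Q$ and some linear $\Psi$ in Theorem 3.2, the standard deviation of $\Psi(\widehat f_n)$ is at least $c_Pn^{1/d-1/2}$.*

### 3.2 Gaussian calibration

**Theorem 3.4 (Null limit).** *Let $d\ge5$, and let $P=Q$ be regular. For all $n\ge2$ and all perturbation scales in (3), including $\tau_i=\rho_i=0$,*

$$\sup_{z\in\mathbb R}\big|\mathbb P(T_n\le z)-\Phi(z)\big|\le C\left(\frac{\log n}{n^{1-4/d}}\right)^{1/5},$$

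*where $\Phi$ is the standard normal distribution function. Moreover, $A_n^2/\sigma_n^2\to1$ in $L^2$ for a deterministic sequence $\sigma_n\to\infty$.*

The last assertion verifies condition (20) of Anonymous (2026) for the critic (2). Rejecting when $T_n>z_{1-\alpha}$ therefore has asymptotic level $\alpha$, uniformly over the regular class. Theorem 3.4 of that paper shows that the same test is consistent against every fixed alternative with second moments.

### 3.3 Local and fixed alternatives

Uniform convergence controls the drift only up to an error of order $n^{-1/d}$. The exact critic detects much smaller differences.

**Theorem 3.5 (Detection threshold).** *Let $\mu$ be uniform on $\mathbb T^d$ with $d\ge5$. Let $\chi\not\equiv0$ be Lipschitz, with $\mu\chi=0$ and $|\chi|\le1/2$. At horizon $n$, sample from $P=(1+n^{-\gamma}\chi)\mu$ and $Q=\mu$, where $\gamma>0$.*

*(i) For the noise-free test, $T_n\to\infty$ in probability if $\gamma<\frac14+\frac1d$, and $T_n\Rightarrow N(0,1)$ if $\gamma>\frac14+\frac1d$.*

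*(ii) If $\rho_i=\rho>0$, then $T_n\Rightarrow N(0,1)$ whenever $\gamma>\frac14+\frac1{2d}$.*

Between the two exponents, the power of the noise-free test tends to one and that of the perturbed test tends to $\alpha$. In eight dimensions the noise-free threshold is $n^{-3/8+o(1)}$, whereas the empirical transport error is of order $n^{-1/8}$.

Gaussian limits for the empirical cost usually rest on uniqueness of the population potential (del Barrio and Loubes, 2019). For $W_1$, uniqueness can fail even when $P\ne Q$, and on the line the limit can then be non-Gaussian (del Barrio et al., 2025, Theorem 2.1). For regular laws with $d\ge3$, stability takes the place of uniqueness.

**Corollary 3.6.** *Let $P$ be regular with $d\ge3$, and let $Q\ne P$ be any law on $M$ with a second moment. Put $\bar f_n=\mathbb E(\widehat f_n-P\widehat f_n)$. Then $\|\widehat f_n-\bar f_n\|_P\to0$ in probability, and*

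$$\frac{\sqrt n\,\{W_1(\widehat P_n,\widehat Q_n)-\mathbb EW_1(\widehat P_n,\widehat Q_n)\}}{(\|\bar f_n\|_P^2+\|\bar f_n\|_Q^2)^{1/2}}\Rightarrow N(0,1).$$

## 4 CONCLUDING REMARKS

The spacing $n^{-1/d}$ that makes $W_1$ hard to estimate also acts as a penalty on the critic. For regular laws above dimension four, this penalty is strong enough to make the accumulated variance deterministic to first order.

Three questions remain. We do not determine the null law for $d\le4$; the lower bound in Proposition 3.3 is not shown to hold at $Q=P$. The sampling results use the tie-breaking rule (2). Finally, Theorem 3.5 uses translation invariance to make the mean null critic constant, and we do not claim its threshold for other null laws.

## A GEOMETRIC LEMMAS

For sites $y_1,\ldots,y_n$, write $c_j(x)=|x-y_j|$ and $e_j=\nabla c_j$. Gradients are taken along $M$, so $|e_j|\le1$.

**Lemma A.1.** *There is $K=K(\mu)$ such that every bounded Lipschitz $v$ satisfies*

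$$\int|v-\mu v|\,d\mu\le K\int|\nabla v|\,d\mu. \tag{4}$$

*If $v=\sum_{j\le n}v_j$ with each $v_j\ge0$ bounded and Lipschitz, then for all sites,*

$$-\sum_j\int\nabla v_j\cdot e_j\,d\mu\le Kn^{1/d}\int(|\nabla v|+v)\,d\mu. \tag{5}$$

*Proof. Step 1: a Hardy inequality.* Let $\varrho=\min_jc_j$. Since $\operatorname{vol}\{\varrho<t\}\le Cnt^d$, every measurable $S\subseteq M$ satisfies

$$\int_S\varrho^{-1}\le\int_0^\infty\min\{\operatorname{vol}S,\,Cns^{-d}\}\,ds\le Cn^{1/d}(\operatorname{vol}S)^{1-1/d}.$$

For $v\ge0$ and $k\in\mathbb Z$, put $v^{(k)}=\min\{(v-2^k)_+,2^k\}$. Apply the last bound to the level sets of $v$, and the Sobolev embedding $W^{1,1}\subset L^{d/(d-1)}$ to each $v^{(k)}$. With integrals taken against volume, this gives

$$\int\frac v\varrho\le Cn^{1/d}\sum_k\|v^{(k)}\|_{d/(d-1)}\le Cn^{1/d}\int(|\nabla v|+v). \tag{6}$$

*Step 2: compact supports.* Here (4) is the $L^1$ Poincaré inequality. In case (a), $\Delta c_j\le d/c_j+C$ away from $y_j$, where $C$ bounds the mean curvature. The point $y_j$ contributes nothing to integration by parts, because $d\ge2$. The left side of (5) is therefore at most

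$$C\int_Mv(1+\varrho^{-1})+C\int_{\partial M}v.$$

Now use (6) and the $W^{1,1}$ trace inequality.

For the torus, work on a fundamental cube. There $c_j$ is a minimum of finitely many Euclidean distances. The log-sum-exp approximations of this minimum have gradient at most one in norm and Laplacian at most $d/c_j$. Their gradients converge almost everywhere, so the same bound holds in the limit.

*Step 3: Gaussian mixtures.* For one Gaussian law, (4) is the Gaussian $L^1$ Poincaré inequality (Pisier, 1986). Center the law, and let $p$ be its density and $\Sigma$ its covariance. Integration by parts and (6), applied to $vp$, bound the left side of (5) by

$$Cn^{1/d}\int(|\nabla v|+v+|x|v)\,p.$$

Let $b(x)=x/\sqrt{1+|x|^2}$. Then $b\cdot\Sigma^{-1}x\ge c(|x|-1)$, and

$$\int v\,(b\cdot\Sigma^{-1}x)\,p=\int(\nabla v\cdot b+v\operatorname{div}b)\,p.$$

This controls $\int|x|vp$ and proves (5).

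Inequality (5) is linear in $\mu$, so it passes to mixtures. Inequality (4) passes as well, because any two components overlap and

$$|\mu_1v-\mu_2v|\,(\mu_1\wedge\mu_2)(\mathbb R^d)\le\mu_1|v-\mu_1v|+\mu_2|v-\mu_2v|.\qquad\square$$

**Lemma A.2.** *If all sites lie in $M$, every function $f=\min_j(c_j+u_j)$ satisfies $\|f\|_\mu\ge cn^{-1/d}$.*

*Proof.* Fix a small ball $O$ of $M$ away from its boundary. For small $c_0$, at least half of $O$ is at distance at least $c_0n^{-1/d}$ from every site. Take such a point $x$, and let $j$ attain the minimum at $x$. Then $f(x)-f(y_j)=|x-y_j|$, and

$$f(x')-f(x)\le c_j(x')-c_j(x)\quad\text{for all }x'.$$

In the flat cases $|e_j(x)|=1$. On the torus, we use here the distance to the translate of $y_j$ nearest to $x$. On a submanifold, $|e_j(x)|\ge1/2$ whenever $|x-y_j|$ is below a fixed constant. If $|x-y_j|$ exceeds that constant, so does $f(x)-f(y_j)$, and the Lipschitz property already gives $\|f\|_\mu\ge c$.

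We may thus assume $|e_j(x)|\ge1/2$. The second derivatives of $c_j$ are $O(n^{1/d})$ near $x$. Take $r=c_1n^{-1/d}$ with $c_1$ small. Taylor's formula gives $f(x')\le f(x)-r/8$ on a subset of $B(x,r)$ of measure at least $cr^d$. Hence

$$cr^{d+2}\le\int_O\int_{B(x,r)}\{f(x)-f(x')\}^2\,d\mu(x')\,d\mu(x)\le Cr^d\|f\|_\mu^2.\qquad\square$$

## B PROOFS OF THE STABILITY RESULTS

### B.1 A spectral gap

As in Delalande (2022), we work with a smoothed dual. The temperature $\vartheta\in(0,1]$ is used only in the proofs and is eventually sent to zero. For $u\in\mathbb R^n$, define

$$f_u=-\vartheta\log\sum_je^{-(c_j+u_j)/\vartheta},\qquad w_j=e^{(f_u-c_j-u_j)/\vartheta},\qquad a_j(u)=Pw_j.$$

The function $f_u$ is one-Lipschitz and lies within $\vartheta\log n$ of $\min_j(c_j+u_j)$.

At each $x$, draw indices $J,J'$ independently from $w(x)$, and let $\langle\cdot\rangle$ denote their average. Inside these brackets, $g$ and $g'$ mean $g_J$ and $g_{J'}$, and likewise for other vectors. Set

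$$\mathcal E(g,\phi)=\frac1{2\vartheta}\int\langle(g-g')(\phi-\phi')\rangle\,dP,\qquad\mathcal E(g)=\mathcal E(g,g).$$

Differentiation in $x$, and along a path in $u$, gives

$$\nabla\langle g\rangle=-\frac{\langle(g-g')(e-e')\rangle}{2\vartheta},\qquad\dot f_u=\langle\dot u\rangle,\qquad\dot a\cdot\phi=-\mathcal E(\dot u,\phi). \tag{7}$$

Write $\operatorname{Var}_a(g)=\min_t\sum_ja_j(g_j-t)^2$. Jensen's inequality gives $\|\langle g\rangle\|_P^2\le\operatorname{Var}_a(g)$.

**Lemma B.1.** *For regular $P$, all sites, and all $u,g\in\mathbb R^n$,*

$$\operatorname{Var}_a(g)\le Cn^{1/d}\,\mathcal E(g).$$

*The constant depends only on $K$ and $\Lambda$.*

*Proof.* Replacing $P$ by $\mu$ changes each side by at most a factor $\Lambda$, so take $P=\mu$. Subtract an $a$-median from $g$ and treat the positive and negative parts separately. We may then assume $g\ge0$ and $a\{g>0\}\le1/2$. Write $[\,\cdot\,]=\int\langle\cdot\rangle\,d\mu$ and $\mathcal E=\mathcal E(g)$, and put

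$$I_0=[g^2],\qquad I_1=\vartheta^{-1}\big[|g^2-g'^2|\,|e-e'|\big],\qquad I_2=\vartheta^{-1}\big[g^2|e-e'|^2\big].$$

*Step 1: isoperimetry.* Let $b$ be the indicator of an index set $S$ with $a(S)\le1/2$, and let $v=\langle b\rangle$. By (4) and (7),

$$\tfrac12a(S)\le a(S)\{1-a(S)\}=\mu\{v(1-v)\}+\operatorname{Var}_\mu v\le\tfrac12\big[|b-b'|\big]+\frac K{2\vartheta}\big[|b-b'|\,|e-e'|\big].$$

Integrating over the sets $S=\{g^2>t\}$ yields $I_0\le[|g^2-g'^2|]+KI_1$. By Cauchy–Schwarz, the first term is at most $(8\vartheta\mathcal EI_0)^{1/2}\le I_0/2+4\vartheta\mathcal E$. Thus

$$I_0\le8\mathcal E+2KI_1. \tag{8}$$

*Step 2: Cauchy–Schwarz.* Factoring $g^2-g'^2$ and using the symmetry of $J$ and $J'$ gives

$$I_1^2\le8\,\mathcal EI_2. \tag{9}$$

*Step 3: the divergence bound.* Take $v_j=g_j^2w_j$. Then

$$-\sum_j\nabla v_j\cdot e_j=\frac{\langle g^2\,e\cdot(e-e')\rangle}{\vartheta}=\frac{\langle g^2|e-e'|^2\rangle}{2\vartheta}+\frac{\langle(g^2-g'^2)(|e|^2-|e'|^2)\rangle}{4\vartheta}.$$

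Its integral is at least $(I_2-I_1)/2$. The sum $v=\langle g^2\rangle$ has $\mu v=I_0$ and $\mu|\nabla v|\le I_1/2$. Hence (5) gives

$$I_2\le I_1+Kn^{1/d}(I_1+2I_0). \tag{10}$$

Together, (8)–(10) give $I_1^2\le Cn^{1/d}\mathcal E\,(I_1+\mathcal E)$. Therefore $I_1\le Cn^{1/d}\mathcal E$, and (8) completes the proof. □

*Proof of Theorem 3.1.* Use the at most $2n$ support points of $\nu$ and $\nu'$ as sites. Put $u_j=f(y_j)$, $u_j'=f'(y_j)$ and $g=u'-u$.

The function $\min_j(c_j+u_j)$ dominates $f$ and agrees with it at the sites. By optimality, it equals $f$ almost everywhere under $P$. It follows from (1) that $u$ maximizes $v\mapsto P\min_j(c_j+v_j)-\nu\cdot v$. The same statements hold for $f',u',\nu'$.

Let $k(t)=Pf_{u+tg}$ and $L=Cn^{1/d}$. By (7) and Lemma B.1,

$$\|\partial_tf_{u+tg}\|_P^2\le L\,\mathcal E(g)=-Lk''(t).$$

For $0<s<1/2$, integration and concavity of $k$ give

$$\|f_{u+(1-s)g}-f_{u+sg}\|_P^2\le L\{k'(s)-k'(1-s)\}\le\frac Ls\{k(s)-k(0)+k(1-s)-k(1)\}.$$

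Let $\vartheta\to0$. The maximizing properties of $u$ and $u'$ bound the limit of the right side by $L(\nu-\nu')\cdot g$, which is at most $2LW_1(\nu,\nu')$. Finally let $s\to0$. □

### B.2 From two samples to random masses

The map $u\mapsto a(u)$ is the gradient of the concave function $Pf_u$. This function has a negative definite Hessian modulo constants, and it differs from $\min_ju_j$ by a bounded amount. So $Pf_u-a\cdot u$ has a unique maximizer modulo constants for each $a$ in the open simplex. Hence $u\mapsto a(u)$ is a diffeomorphism from $\mathbb R^n/\mathbb R\mathbf 1$ onto the open simplex. Write $f[y,a]$ for the function $f_u$ with masses $a$, defined up to a constant.

The Dirichlet law behind the next lemma is due to Xu (2026, Section 2.1). We include a proof of the smoothed version that we need.

**Lemma B.2.** *Let $Y=(Y_1,\ldots,Y_n)$, and let $a$ be independent of $Y$ and uniform on the simplex. There are copies of $f[Y,a]$ that almost surely converge uniformly to $\widehat f_n$, modulo constants, as $\vartheta\to0$. Moreover, $\widehat f_n$ is almost surely an exact empirical critic.*

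*Proof.* Condition on $Y$. For $2\le i\le n$, put $Z_{ij}=c_j(X_i)+\vartheta\log\eta_{ij}$, where the $\eta_{ij}$ are independent standard exponentials. Let $D_j^\vartheta$ be the least cost of assigning these $n-1$ rows to the columns other than $j$.

Consider a spanning tree on the columns whose edges are labelled by the rows. Call it *tight* if, for some $u$, each row $i$ attains $\min_k(Z_{ik}+u_k)$ exactly at the two ends of its edge. Root a tight tree at $j$, and assign each row to the end of its edge farther from the root. This assignment omits $j$ and is optimal, so

$$D_j^\vartheta=\sum_{i\ge2}\min_k(Z_{ik}+u_k)-\sum_{k\ne j}u_k. \tag{11}$$

Thus $u=D^\vartheta$ modulo constants, and at most one labelled tree is tight.

Given $X_i=x$, the variables $e^{(Z_{ij}+u_j)/\vartheta}$ are independent exponentials with rates proportional to $w_j(x)$. Consider the difference between entries $j$ and $k$ of $Z_{i\cdot}+u$, on the event that all other entries are larger. Its density at zero is

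$$\kappa_{jk}(u)=\int\!\!\int_0^\infty w_jw_k\,e^{-t}\,\frac t\vartheta\,dt\,dP=\frac{P(w_jw_k)}\vartheta=\frac{\partial a_j}{\partial u_k}.$$

Normalize $u_n=0$. For a fixed labelled tree, the edge differences determine $u$ through a linear map of determinant $\pm1$. The rows are independent, so on the event that this tree is tight, $u$ has density $\prod_{\text{edges}}\kappa_{jk}(u)$.

Sum over the trees and their $(n-1)!$ labellings. By the matrix-tree theorem, the total density is

$$(n-1)!\,\big|\det(\partial a_j/\partial u_k)_{j,k<n}\big|.$$

This integrates to one by change of variables. Therefore a tight tree exists almost surely, and $a(D^\vartheta)$ is uniform on the simplex. Since $D^\vartheta\to D$, the functions $f_{D^\vartheta}$ are the required copies.

Taking $u=D^\vartheta$ in (11) and passing to the limit gives

$$\sum_{i\ge2}\widehat f_n(X_i)=\sum_kD_k\ge\sum_k\widehat f_n(Y_k).$$

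Also $\widehat f_n(X_1)=nW_1(\widehat P_n,\widehat Q_n)$. Adding the two relations proves optimality. □

One-Lipschitz functions have uniformly bounded $\|\cdot\|_P$. By bounded convergence, the moment bounds below pass from $f[Y,a]$ to $\widehat f_n$ whenever they are uniform in small $\vartheta$.

**Lemma B.3.** *Let $F=\Psi(f[Y,a])$, where $Y,a$ are as above and $\Psi$ is Lipschitz for $\|\cdot\|_P$. Suppose that $|\dot F|\le L(Y)(\sum_j\dot a_j^2/a_j)^{1/2}$ along paths of masses. For $q\ge2$ and $n\ge q+2$,*

$$\|F-\mathbb EF\|_{L^q}\le C_q\|L(Y)\|_{L^q}\sqrt{(\log n)/n}.$$

*Proof.* Write $a_j=\omega_j/\Omega$, where the $\omega_j$ are independent standard exponentials with sum $\Omega$. Put $\Omega_j=\Omega-\omega_j$. Since $\sum_j\dot a_j^2/a_j\le\Omega^{-1}\sum_j\dot\omega_j^2/\omega_j$, the derivatives in $\omega$ satisfy, almost everywhere,

$$\Gamma:=\sum_j\omega_j(\partial_jF)^2\le L^2/\Omega.$$

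Moreover, $\|1/\Omega_j\|_{L^{q/2}}\le C_q/n$, and $L$ is independent of $\omega$.

*Step 1: the masses.* Represent $\omega_j$ as half the squared norm of a standard Gaussian vector in $\mathbb R^2$. The squared Gaussian gradient of $F$ is then $2\Gamma$. The Gaussian $L^q$ Poincaré inequality (Pisier, 1986), applied given $Y$, yields

$$\|F-\mathbb E(F\mid Y)\|_{L^q}\le C_q\|\Gamma^{1/2}\|_{L^q}\le C_q\|L\|_{L^q}/\sqrt n.$$

*Step 2: deleting a site.* Normalize $\min_ku_k=0$. For fixed sites and $\vartheta$, the differences $c_j-c_k$ are bounded, so $a_k$ is comparable to $e^{-u_k/\vartheta}$. As $\omega_j\to0$, we get $u_j\to\infty$, and the other coordinates converge to the unique solution without site $j$. Thus $F$ has a limit $F^j$ that does not depend on $Y_j$.

Averaging over $\omega_j$ alone gives $\mathbb E_{\omega_j}(F-F^j)=\int_0^\infty\partial_jF(t)e^{-t}dt$. On $(0,1/n)$, use $|\partial_jF|\le L/\sqrt{t\Omega_j}$. On the rest, use Cauchy–Schwarz with $\int_{1/n}^\infty t^{-1}e^{-t}dt\le1+\log n$. We obtain

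$$\{\mathbb E_{\omega_j}(F-F^j)\}^2\le\mathbb E_{\omega_j}U_j,\qquad U_j=C(\log n)\,\omega_j(\partial_jF)^2+\frac{CL^2}{n\Omega_j}.$$

*Step 3: the sites.* Let $\mathbb E_j$ denote conditioning on $Y_1,\ldots,Y_j$. The martingale differences of $\mathbb E(F\mid Y)$ are $(\mathbb E_j-\mathbb E_{j-1})(F-F^j)$. Their squares are at most $2\mathbb E_jU_j+2\mathbb E_{j-1}U_j$.

We use the square-function inequality, together with the bound $\|\sum_j\mathbb E_jU_j\|_{L^p}\le C_p\|\sum_jU_j\|_{L^p}$. The latter holds for any filtration, any $U_j\ge0$ and any $p\ge1$ (Burkholder, 1973). They give$$\|\mathbb E(F\mid Y)-\mathbb EF\|_{L^q}^2\le C_q\Big\|\sum_jU_j\Big\|_{L^{q/2}}\le C_q\|L\|_{L^q}^2\frac{\log n}n.\qquad\square$$

*Proof of Theorem 3.2.* Along a path of masses, Lemma B.1, (7) and $\sum_j\dot a_j=0$ give

$$\operatorname{Var}_a(\dot u)\le Cn^{1/d}\,|\dot a\cdot\dot u|\le Cn^{1/d}\operatorname{Var}_a(\dot u)^{1/2}\Big(\sum_j\dot a_j^2/a_j\Big)^{1/2}.$$

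Since $\|\dot f_u\|_P^2\le\operatorname{Var}_a(\dot u)$, Lemma B.3 applies with $L=Cn^{1/d}$. Let $\vartheta\to0$. The cases $n<q+2$ follow from boundedness. □

*Proof of Proposition 3.3.* Choose a Lipschitz $\chi$, nonconstant on $M$, with $P\chi=0$ and $|\chi|\le1/2$. Put $Q_t=(1+t\chi)P$ and $\Psi(f)=P(\chi f)$. Then $(P-Q_t)f=-t\Psi(f)$, and $W_1(P,Q_t)=|t|w$ for some $w>0$.

By (1), any critic $f$ for a pair $(P',Q')$ satisfies

$$-t\Psi(f)\ge|t|w-2W_1(P,P')-2W_1(Q_t,Q').$$

The expected empirical $W_1$ error of $Q_t$ is at most $Cn^{-1/d}$, uniformly in $|t|\le1$ (Dudley, 1969; Fournier and Guillin, 2015). Take $t_0=C'n^{-1/d}$ with $C'$ large.

There are $n$-point laws $\nu,\nu'$ within $Cn^{-1/d}$ of $Q_{t_0}$ and $Q_{-t_0}$. Their critics satisfy $\Psi(f)\le-w/2$ and $\Psi(f')\ge w/2$. Hence $\|f-f'\|_P\ge w$, while $W_1(\nu,\nu')=O(n^{-1/d})$.

In the same way, $\mathbb E_t\Psi(\widehat f_n)$ changes by at least $w$ over $[-t_0,t_0]$. Its derivative is the covariance of $\Psi(\widehat f_n)$ with the score $\sum_j\chi(Y_j)/\{1+t\chi(Y_j)\}$, whose variance is at most $n$. At some $t$, the standard deviation of $\Psi(\widehat f_n)$ is therefore at least $w/(2t_0\sqrt n)$. □

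## C PROOF OF THE NULL RESULT

We prove a version for centered scores, which is also needed under alternatives. Theorem 3.4 is the case $P=Q$.

**Proposition C.1.** *Let $d\ge5$, and let both $P$ and $Q$ be regular. Put $\zeta_i=\xi_i-m_i$ and $\epsilon_n=n^{4/d-1}\log n$. For large $n$, there is a deterministic $\sigma_n^2\ge\max\{cn^{1-2/d},\sum_{i\le n}\rho_i^2\}$ such that*

$$\|A_n^2/\sigma_n^2-1\|_{L^2}+\Big\|\sum_{i\le n}\zeta_i^2/\sigma_n^2-1\Big\|_{L^2}\le C\epsilon_n^{1/2}. \tag{12}$$

*The law of $\sum_i\zeta_i/(\sum_i\zeta_i^2)^{1/2}$ is within Kolmogorov distance $C\epsilon_n^{1/5}$ of $N(0,1)$.*

*Proof. Step 1: predictable variance.* We have

$$q_i=\|f_i\|_P^2+\|f_i\|_Q^2+\tau_i^2\,\mathbb E|X_1-Y_1|^2+\rho_i^2.$$

Since $Q\le\Lambda^2P$, the quantity $\sqrt{q_i}$ is a $C$-Lipschitz functional of $f_i$ for $\|\cdot\|_P$. Put $s_i=\mathbb E\sqrt{q_i}$ and $\sigma_n^2=\sum_{i\le n}s_i^2$. Then $s_i\ge\rho_i$, and Lemma A.2 gives $s_i\ge ci^{-1/d}$ for $i\ge i_0$. This proves the lower bound on $\sigma_n^2$.

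By Theorem 3.2,

$$\|\sqrt{q_i}-s_i\|_{L^4}\le\delta_i:=Ci^{1/d-1/2}\sqrt{\log n}.$$

Hence $\|q_i-s_i^2\|_{L^2}\le2s_i\delta_i+\delta_i^2$. Also $\sum_i\delta_i^2\le Cn^{2/d}\log n\le C\epsilon_n\sigma_n^2$. Summing and applying Cauchy–Schwarz bounds the first term in (12).

*Step 2: observed variance.* The Lipschitz property gives $\mathbb E\zeta_i^4\le C$. By orthogonality of martingale differences,

$$\mathbb E\Big(\sum_i\zeta_i^2-A_n^2\Big)^2\le\sum_i\mathbb E\zeta_i^4\le Cn\le C\epsilon_n\sigma_n^4.$$

This completes the proof of (12).

*Step 3: normal approximation.* The Heyde–Brown martingale inequality, in the form of Haeusler (1988), states that

$$\sup_z\Big|\mathbb P\Big(\sum_i\zeta_i\le z\sigma_n\Big)-\Phi(z)\Big|\le C\Big\{\sigma_n^{-4}\sum_i\mathbb E\zeta_i^4+\mathbb E(A_n^2/\sigma_n^2-1)^2\Big\}^{1/5}.$$

The right side is $O(\epsilon_n^{1/5})$. By (12), the ratio $\sum_i\zeta_i^2/\sigma_n^2$ is within $\epsilon_n^{1/3}$ of one outside an event of probability $O(\epsilon_n^{1/3})$. Since $|z|\Phi'(z)$ is bounded, studentization adds only $O(\epsilon_n^{1/3})$ to the error. □

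## D PROOFS FOR ALTERNATIVES

### D.1 Drift below the estimation error

Work in the setting of Theorem 3.5, and allow constants to depend on $\chi$. Put $h=n^{-1/d}$, $\ell=\log n$ and $P_\delta=(1+\delta\chi)\mu$.

**Lemma D.1.** *Train $\widehat f_n$ on samples from $P_\delta$ and $\mu$, where $0\le\delta\le1$. For every $\varepsilon>0$,*

$$0\le\mathbb E\mu(\chi\widehat f_n)\le C\delta/h,\qquad\mathbb E\|\widehat f_n\|_\mu^2\le C_\varepsilon n^\varepsilon(h+\delta/h)^2.$$

*For all $n\ge n_\varepsilon$, moreover, $\mathbb E\mu(\chi\widehat f_n)\ge n^{-\varepsilon}\min(\delta,h^2)/h$.*

*Proof.* By Lemma B.2, it suffices to treat the smoothed critic uniformly in $\vartheta\le h^2$. Use the same $(Y,a)$ for all $\delta$. Let $f^\delta$ be the smoothed critic with source $P_\delta$, normalized by $\mu f^\delta=0$, and put $\psi(\delta)=\mu(\chi f^\delta)$. Translation invariance gives $\mathbb Ef^0\equiv0$.

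*Step 1: response to the tilt.* Differentiating $P_\delta w_j=a_j$ in $\delta$ gives $\mathcal E(\dot u,\phi)=\mu(\chi\langle\phi\rangle)$ for every $\phi$. Consequently, for nonconstant $\phi$,

$$\psi'(\delta)=\mathcal E(\dot u)\ge\frac{\{\mu(\chi\langle\phi\rangle)\}^2}{\mathcal E(\phi)}. \tag{13}$$

Taking $\phi=\dot u$ in the identity gives $\mathcal E(\dot u)\le C\operatorname{Var}_a(\dot u)^{1/2}$. Lemma B.1 now yields

$$0\le\psi'\le C/h,\qquad\|\partial_\delta f^\delta\|_\mu\le C/h. \tag{14}$$

This proves the first claim. From now on $n$ is large.

*Step 2: a local spectral gap.* Call $Y$ *good* if every ball of radius $h$ contains at most $\ell$ sites. A covering argument and the binomial tail bound show that this fails with probability at most $Cn(C/\ell)^\ell$, which is below every power of $n$.

Suppose $Y$ is good. Take a cube of side $r\ge h$ and rescale it to unit size, so that the temperature becomes $\vartheta/r\le1$. Sites at rescaled distance greater than one from the cube contribute at most $d$ to the Laplacian bound. Thus (5) holds on this cube with $n$ replaced by $C\ell(r/h)^d$.

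Apply Lemma B.1 on the cube and undo the scaling. The variance-to-energy ratio on the cube is at most $Cr\cdot\ell^{1/d}r/h\le C\ell r^2/h$.

Now let $\phi$ be supported on indices of $a$-mass $m\le1/2$, and write $\|\phi\|^2=\sum_ja_j\phi_j^2$. If $m\le1/4$, tile the torus by cubes whose side is between one and two times $\max\{h,(4m)^{1/d}\}$. In each cube, at least half of the mass belongs to indices where $\phi=0$. The second moment there is therefore at most twice the variance. Summing over cubes gives

$$\|\phi\|^2\le C\ell h^{-1}(m+1/n)^{2/d}\,\mathcal E(\phi). \tag{15}$$

For $m>1/4$, the same bound follows directly from Lemma B.1.

*Step 3: the Green function.* Let $\beta_x$ be the uniform density on $B(x,h)$ minus one, and put $F_x=\mu(\beta_xf^\delta)$. Then $|F_x-f^\delta(x)|\le h$. Let $g$ have $a$-median zero and solve $\mathcal E(g,\phi)=\mu(\beta_x\langle\phi\rangle)$ for all $\phi$. For good $Y$, we claim that

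$$\|g\|\le C\ell h\sqrt n,\qquad\sum_ja_j|g_j|\le C\ell/h. \tag{16}$$

We use the truncation method of Stampacchia (1965). Put $m(t)=a\{g>t\}$. For $\phi=\min\{(g-t)_+,t\}$, we have $\mathcal E(\phi)\le\mathcal E(g,\phi)\le2t$. So (15) gives, with $B=C\ell/h$,

$$m(2t)\le(B/t)\{m(t)+1/n\}^{2/d}.$$

Let $\kappa=d/(d-2)$, which lies in $(1,2)$, and let $t_0=Bn^{1/\kappa}=C\ell nh$. Define $G=\sup_{0<t\le t_0}m(t)(t/B)^\kappa$, which is finite. For $t\le t_0$ we have $1/n\le(B/t)^\kappa$. Since $1+2\kappa/d=\kappa$, the last display implies $G\le2^\kappa(G+1)^{2/d}$. Hence $G\le C$, and

$$\int_0^{t_0}m(t)\,dt\le CB,\qquad\int_0^{t_0}t\,m(t)\,dt\le Ct_0^2/n,\qquad m(t_0)\le C/n.$$

For $\phi=(g-t_0)_+$, use (15) and $\mu\beta_x^2\le Cn$ to obtain

$$\|\phi\|^2\le C\ell h\,\mathcal E(g,\phi)\le C\ell h\sqrt n\,\|\phi\|.$$

It follows that $\sum_ja_j\phi_j\le m(t_0)^{1/2}\|\phi\|\le C\ell h$. These estimates prove (16) for $g_+$, and the same argument applies to $g_-$.

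*Step 4: uniform size of the critic.* Along a path of masses, (7) gives $\dot F_x=-g\cdot\dot a$. Lemma B.3 thus applies with $L=C\ell h\sqrt n$ for good $Y$. For other $Y$, the proof of Theorem 3.2 supplies $L=C\sqrt n/h$.

At $\delta=0$ we have $\mathbb EF_x=0$, so $\|F_x\|_{L^q}\le C_q\ell^{3/2}h$. Summing $q$th moments over an $h$-net gives

$$\big\|\sup_x|f^0(x)|\big\|_{L^q}\le C_qn^{1/q}\ell^{3/2}h.$$

Together with (14), this proves the second claim.

For good $Y$, (16) also gives $|\partial_\delta F_x|=|\mu(\chi\langle g\rangle)|\le C\ell/h$. Fix $0<\eta<1/d$ and put $R=hn^\eta$. With probability tending to one, $Y$ is good and

$$\sup_{\delta\le h^2}\sup_x|f^\delta(x)|\le R. \tag{17}$$

*Step 5: an upper bound on conductance.* Work on this event, with $\delta\le h^2$. Since $w_j(Y_j)\le1$, we have $u_j\ge f^\delta(Y_j)\ge-R$. Therefore $w_j(x)\le e^{-R/\vartheta}$ when $c_j(x)>3R$. Even after division by $\vartheta$, this is below every power of $n$, uniformly in $\vartheta\le h^2$.

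Take $\phi_j=\chi(Y_j)$. Then $\mu(\chi\langle\phi\rangle)=\mu\chi^2+O(R)\ge c$.

To bound $\mathcal E(\phi)$, fix two sites at distance $s\in(0,6R]$. Let $\varrho$ denote distance to the line through them. After integrating over rotations about this line, the volume element on $\{c_j,c_k\le3R\}$ is

$$C\varrho^{d-3}c_jc_k\,s^{-1}\,dc_j\,dc_k\le CR^{d-1}s^{-1}\,dc_j\,dc_k.$$

Since $w_jw_k\le\exp(-|c_j+u_j-c_k-u_k|/\vartheta)$, we obtain

$$(\phi_j-\phi_k)^2\,\vartheta^{-1}\int_{\{c_j,c_k\le3R\}}w_jw_k\,dP_\delta\le Cs^2R^d/s\le CR^{d+1}.$$

There are at most $Cn\ell(R/h)^d$ such pairs of sites. Hence $\mathcal E(\phi)\le C\ell hn^{(2d+1)\eta}$.

Choose $\eta<\varepsilon/(2d+1)$. For large $n$, (13) gives $\psi'\ge2n^{-\varepsilon}/h$ throughout $[0,h^2]$, on an event of probability at least $1/2$. We always have $\psi'\ge0$, and $\mathbb E\psi(0)=0$. Integration proves the last claim. □

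*Proof of Theorem 3.5.* Put $\delta=n^{-\gamma}$ and $M_n=\sum_{i\le n}m_i=\delta\sum_{i\le n}\mu(\chi f_i)$. Apply Lemma D.1 and Theorem 3.2 at each training size, and use the triangle inequality in $L^2$. For every $\varepsilon>0$ and large $n$,

$$cn^{1-\varepsilon}\,\frac{\delta\min(\delta,h^2)}h\le\mathbb EM_n\le\frac{Cn\delta^2}h,\qquad\operatorname{sd}(M_n)\le\frac{C\delta\sqrt{n\ell}}h. \tag{18}$$

*Detection.* Without perturbations, Lemma D.1 gives $\mathbb EV_n\le C_\varepsilon n^{1+\varepsilon}(h+\delta/h)^2$. For large $n$, it follows that

$$\frac{\mathbb EM_n}{\sqrt{\mathbb EV_n}}\ge n^{1/2-2\varepsilon}\min\Big(\frac{\delta^2}{h^2},h^2\Big),\qquad\frac{\mathbb EM_n}{\operatorname{sd}(M_n)}\ge n^{1/2-2\varepsilon}\min(\delta,h^2).$$

If $\gamma<1/4+1/d$, both ratios diverge for small $\varepsilon$, because $d\ge5$. Since $\mathbb E(S_n-M_n)^2\le\mathbb EV_n$, we get $S_n/\mathbb EM_n\to1$ and $\sqrt{V_n}/\mathbb EM_n\to0$ in probability. Hence $T_n\to\infty$.

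*No detection.* We have $m_i^2\le\delta^2q_i$. So $\sqrt{V_n}$ differs from $(\sum_i\zeta_i^2)^{1/2}$ by at most $\delta A_n$. By Proposition C.1, it suffices to show $\mathbb E|M_n|=o(\sigma_n)$.

In case (i), $\sigma_n\ge c\sqrt n\,h$, and (18) gives

$$\mathbb E|M_n|/\sigma_n\le C(\sqrt n\,\delta^2+\sqrt\ell\,\delta)/h^2.$$

This vanishes when $\gamma>1/4+1/d$, since $1/4+1/d>2/d$. In case (ii), $\sigma_n\ge\rho\sqrt n$, so the same bound holds with $\rho h$ in place of $h^2$. It vanishes when $\gamma>1/4+1/(2d)$. □

### D.2 Fixed alternatives

*Proof of Corollary 3.6.* Let $\mathcal K$ be the set of two-Lipschitz functions on $M$ with $P$-mean zero. By Arzelà–Ascoli and dominated convergence, $\mathcal K$ is compact in $L^2(P)$. Since $P$ has support $M$, convergence in $L^2(P)$ within $\mathcal K$ is equivalent to locally uniform convergence.

The function $g_n=\widehat f_n-P\widehat f_n-\bar f_n$ belongs to $\mathcal K$. For a finite $\varepsilon$-net $\phi_1,\ldots,\phi_k$ of $\mathcal K$,

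$$\|g_n\|_P^2\le\max_l|P(g_n\phi_l)|+C\varepsilon.$$

Each $P(g_n\phi_l)$ tends to zero in probability by Theorem 3.2. Thus $g_n\to0$ in probability, both in $L^2(P)$ and locally uniformly.

We now use the Efron–Stein linearization of del Barrio and Loubes (2019). Put

$$Z=nW_1(\widehat P_n,\widehat Q_n)-\sum_{i\le n}\{\bar f_n(X_i)-\bar f_n(Y_i)\},$$

and let $Z'$ be its value when $X_1$ is replaced by an independent copy $X_1'$. Since $\widehat f_n$ is optimal for the original sample, $Z-Z'\le g_n(X_1)-g_n(X_1')$. The right side tends to zero in probability and is dominated by $2|X_1-X_1'|$. Hence $\mathbb E(Z-Z')_+^2\to0$. The same argument applies to $Y_1$. Symmetry and the Efron–Stein inequality give $\operatorname{Var}Z=o(n)$.

Finally, $(P-Q)\bar f_n\to W_1(P,Q)>0$, by Theorem 3.4 of Anonymous (2026) and bounded convergence. If $\|\bar f_n\|_P$ tended to zero along a subsequence, then $\bar f_n$ would tend to zero pointwise on $M$. Dominated convergence would then contradict this positive limit. The denominator in the corollary is therefore bounded away from zero. The independent summands $\bar f_n(X_i)-\bar f_n(Y_i)$ are dominated by the square-integrable variables $|X_i-Y_i|$, so the Lindeberg central limit theorem completes the proof. □
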